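# Sharp Gradient Variance Bounds for Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Wu, Oh and Gardner showed that the reparameterization gradient of black-box variational inference (BBVI) obeys the *ABC* condition of stochastic optimization. For an $L$-smooth target with condition number $K$ in dimension $d$, their leading constant has order $LK\sqrt d$ for mean-field families and $LKd$ for full-rank families. Later work reduced $\sqrt d$ to $\log d$ for light-tailed families. We determine this constant up to a universal factor, for every symmetric base distribution with finite kurtosis and under a weaker growth assumption. For Gaussian families, its order is $L(1+\log K)$ in the mean-field case and $L(d+\log K)$ in the full-rank case. We also show that smoothness alone implies the ABC condition exactly when the base distribution has bounded support. Finally, for strongly log-concave targets, we reduce the iteration complexity of Gaussian BBVI from quadratic to nearly linear in $K$.

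## 1. Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014; Kucukelbir et al., 2017) fits a parametric distribution to a posterior by stochastic gradient descent (SGD). The variance of the gradient estimator limits the stepsize and determines how many iterations are needed.

Building on Domke (2019), Kim et al. (2023a, Theorem 1) proved that this variance satisfies the *ABC* condition (Definition 1). With $M$ samples, an $L$-smooth log joint density and a $\mu$-quadratically growing negative log-likelihood, their leading constant is
$$A=\frac{2LK}{M}\,C(d,\kappa),\qquad K=\frac L\mu .$$
Here $\kappa$ is the kurtosis of the base distribution, and $C(d,\kappa)$ equals $2\kappa\sqrt d+1$ for mean-field families and $d+\kappa$ for full-rank families. Kim et al. (2025) lowered the mean-field factor to $\log d$ for sub-Gaussian base distributions, and to a power of $d$ for heavy-tailed ones.

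The factor $K$ remains in these analyses, and it makes the resulting iteration complexities quadratic in $K$. A leading term linear in $K$ has been obtained by switching to an estimator that evaluates Hessians (Diao et al., 2023; Kim et al., 2026). This raises a question:

> *How much of the dependence on $d$ and $K$ really belongs to the reparameterization gradient?*

We answer it with a single quantity, the *tail factor* $\Psi_r(K)$ of the base distribution (Definition 3), where $r=1$ for mean-field families and $r=d$ for full-rank families. The optimal $A$ has order $L\Psi_r(K)/M$.

**Table 1.** Order of $AM/L$. The middle column inserts the variance bound of Kim et al. (2025) into the argument of Kim et al. (2023a). Its mean-field Student-$t$ entry is for large enough $\nu$.

| Family | Kim et al. (2023a) | With later bounds | This work (sharp) |
|---|---|---|---|
| Mean-field Gaussian | $K\sqrt d$ | $K\log d$ | $1+\log K$ |
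| Mean-field Student-$t_\nu$ | $K\sqrt d$ | $Kd^{2/(\nu-2)}$ | $K^{2/(\nu-2)}$ |
| Full-rank Gaussian | $Kd$ | $Kd$ | $d+\log K$ |
| Full-rank Student-$t_\nu$ | $Kd$ | $Kd$ | $d+K^{2/(\nu-2)}$ |

The paper makes three contributions.

- ❶ **Upper bounds.** Theorems 1 and 2 establish the ABC condition with $A=O(L\Psi_r(K)/M)$.
  - The mean-field constant is independent of $d$, even for heavy-tailed families.
  - Theorem 1 requires only a smooth log density and a sub-Gaussian posterior. It covers nonlinear and sparse scale parameterizations.
- ❷ **Lower bounds.** Theorem 3 matches the upper bound for every base distribution and condition number. Theorem 4 identifies when the growth assumption can be dropped.
- ❸ **Complexity.** Theorem 5 gives Gaussian BBVI an iteration complexity nearly linear in $K$. By a lower bound of Park et al. (2026), this exponent is optimal for the full-rank family.

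## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $x_+=\max(x,0)$ and $[d]=\{1,\dots,d\}$. The subvector of $x$ indexed by $J$ is $x_J$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A function $f$ with infimum $f^*$ is *$\mu$-quadratically growing* if there is a point $\bar\zeta$ with $f(\zeta)-f^*\ge\frac\mu2\|\zeta-\bar\zeta\|^2$ for all $\zeta$.

### 2.1 Variational Inference

We work in unconstrained coordinates $\zeta\in\mathbb R^d$, so any bijector is absorbed into the densities. Let $p$ be the prior density, $f_{\rm KL}$ the negative log-likelihood, and $f_{\rm H}=f_{\rm KL}-\log p$ the negative log joint density. We assume throughout that $Z=\int e^{-f_{\rm H}}<\infty$. The posterior is $\pi=e^{-f_{\rm H}}/Z$.

BBVI minimizes the negative evidence lower bound $F(\lambda)=\mathrm{D_{KL}}(q_\lambda,\pi)-\log Z$. It can be written as
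$$F(\lambda)=\mathbb E_{q_\lambda}f+h(\lambda)$$
in two ways:

- The *entropy-regularized form* has $f=f_{\rm H}$, and $h(\lambda)$ is the negative entropy of $q_\lambda$.
- The *KL-regularized form* has $f=f_{\rm KL}$ and $h(\lambda)=\mathrm{D_{KL}}(q_\lambda,p)$. When using this form, we assume that $h$ is finite and differentiable.

Set $F^*=\inf_\lambda F(\lambda)$ and $D^*=\inf_\lambda \mathrm{D_{KL}}(q_\lambda,\pi)=F^*+\log Z$.

### 2.2 Variational Family

The distribution $q_\lambda$ is the law of $\mathcal T_\lambda(u)=\mathbf Cu+m$. The parameter $\lambda$ determines a location $m$ and an invertible scale matrix $\mathbf C$. Up to a constant, the entropy of $q_\lambda$ is $\log|\det\mathbf C|$.

**Assumption 1 (Base Distribution).** The coordinates of $u$ are i.i.d. and have a symmetric density with finite entropy. They satisfy $\mathbb Eu_i^2=1$ and $\mathbb Eu_i^4=\kappa<\infty$.

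### 2.3 Gradient Estimator and the ABC Condition

Given independent copies $u^1,\dots,u^M$ of $u$, the reparameterization gradient is
$$g_M(\lambda)=\frac1M\sum_{l=1}^M\nabla_\lambda f(\mathcal T_\lambda(u^l))+\nabla h(\lambda).$$

**Definition 1 (ABC Condition;** Polyak & Tsypkin, 1973; Khaled & Richtárik, 2023**).** The condition holds with finite constants $A,B,C\ge0$ if, for all $\lambda$,
$$\mathbb E\|g_M(\lambda)\|^2\le 2A\,(F(\lambda)-F^*)+B\,\|\nabla F(\lambda)\|^2+C .$$

### 2.4 Covariance Parameterizations

A *pattern* is a set $P\subseteq[d]\times[d]$ containing the diagonal. Entries of $\mathbf C$ outside $P$ are zero, and off-diagonal entries inside $P$ are free parameters. The diagonal entries are $\mathbf C_{ii}=\phi(s_i)$, where the $s_i$ are free parameters and $\phi$ is the *diagonal conditioner*.

**Assumption 2 (Conditioner).** The function $\phi$ is differentiable and $|\phi'|\le1$.

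The identity and the softplus function both qualify. Assumptions 1 and 2 are in force throughout.

**Definition 2 (Type of a Pattern).** The pattern $P$ has *type $(k,r)$*, where $r\le d$, if the columns can be partitioned into groups of size at most $r$ such that each row of $P$ meets at most $k$ groups.

The mean-field pattern has type $(1,1)$. The Cholesky and matrix square root patterns have type $(1,d)$. Block-diagonal patterns with blocks of size $r$ have type $(1,r)$, and bands of width $r$ have type $(2,r)$. Any pattern with at most $k$ entries per row has type $(k,1)$.

## 3. Main Results

### 3.1 Key Lemmas

For a map $G:\mathbb R^d\to\mathbb R^d$, define
$$Q(G)=\mathbb E\|G(u)\|^2+\sum_{(i,j)\in P}\mathbb E\,u_j^2\,G_i(u)^2 .$$
Let $G_\lambda(u)=\nabla f(\mathcal T_\lambda(u))$. Let $V(\lambda)$ be the trace of the covariance of $\nabla_\lambda f(\mathcal T_\lambda(u))$. The first step is the reduction used by Kim et al. (2023a), stated here for a general pattern.

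**Lemma 1.** *If $f$ is $L$-smooth, then $\mathbb E\|g_M\|^2=\|\nabla F(\lambda)\|^2+V(\lambda)/M$ and $V(\lambda)\le Q(G_\lambda)$.*

*Proof.* See Appendix B.2.

The difficulty is that $u_j^2$ and $G_i(u)^2$ are dependent. The next definition measures the cost of this dependence.

**Definition 3 (Tail Factor).** Let $R_r=\|(u_1,\dots,u_r)\|$. For $t\ge0$, let
$$\tau_r(t)=\mathbb E\big[u_1^2(R_r-t)_+^2\big]=\tfrac1r\,\mathbb E\big[R_r^2(R_r-t)_+^2\big].$$
For $K\ge1$, set $\Psi_r(K)=t^2$, where $t>0$ solves $t^2=K\tau_r(t)$.

The solution exists and is unique because $\tau_r$ is continuous and nonincreasing, with $\tau_r(0)=r-1+\kappa>0$.

**Proposition 1 (Size of the Tail Factor).** *$\Psi_r(K)$ is nondecreasing in $r$ and $K$. The ratio $\Psi_r(K)/K$ is nonincreasing in $K$ and tends to zero. Moreover:*

1. *Always, $r/4\le\Psi_r(K)\le\max\{r,(\kappa-1)K\}$.*
2. *If $|u_1|\le a$ almost surely, then $\Psi_r(K)\le a^2r$.*
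3. *For the Gaussian base, $\Psi_r(K)\le3(r+\log 9K)$ and $\Psi_r(K)\asymp r+\log K$.*
4. *For the standardized Student-$t$ base with $\nu>4$ degrees of freedom, $\Psi_r(K)\asymp r+K^{2/(\nu-2)}$, with constants depending only on $\nu$.*

*Proof.* See Appendix B.2.

The following lemma is our main tool.

**Lemma 2 (Resampling Inequality).** *Let $P$ have type $(k,r)$. Suppose that $\|G(u)-G(u')\|\le\|S(u-u')\|$ for all $u,u'$, where $S$ is a matrix with $d$ columns. Then, for all $t\ge0$ and $K\ge1$,*
$$Q(G)\le\big(1+2kt^2+4k\tau_r(t)\big)\,\mathbb E\|G\|^2+8\tau_r(t)\,\|S\|_{\rm F}^2,\tag{1}$$
$$Q(G)\le\Psi_r(K)\Big(10k\,\mathbb E\|G\|^2+\frac8K\|S\|_{\rm F}^2\Big).\tag{2}$$
*For the mean-field pattern, we also have*
$$Q(G)\le3\,\mathbb E\|G\|^2+2(\kappa+1)\|S\|_{\rm F}^2.\tag{3}$$

*Proof Sketch.* Fix a group $J$ of columns and split $\|u_J\|$ at the level $t$. The part below $t$ costs $O(t^2)\,\mathbb E\|G\|^2$. For the excess, redraw $u_J$ inside $G$, as in the inequality of Efron & Stein (1981). This makes $G$ independent of the weight. The resulting error involves only the columns of $S$ in $J$, so the errors of all groups add up to one multiple of $\|S\|_{\rm F}^2$. The full proof is in Appendix B.2.

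Applying (3) with $S=L\mathbf C$ and using $\|\nabla f(\zeta)\|\le L\|\zeta-\bar\zeta\|$ already removes the dimension from the mean-field bound.

**Corollary 1 (Dimension-Free Mean-Field Bound).** *Let $f$ be $L$-smooth with a stationary point $\bar\zeta$. For the mean-field pattern,*
$$\mathbb E\|\nabla_\lambda f(\mathcal T_\lambda(u))\|^2\le Q(G_\lambda)\le L^2\big(3\|m-\bar\zeta\|^2+(2\kappa+5)\|\mathbf C\|_{\rm F}^2\big).$$

To reduce the dependence on $K$ as well, we must bound $\mathbb E\|G_\lambda\|^2$ without passing through a distance. We use the fact that the score of a log-smooth density is sub-Gaussian (Negrea, 2022; Altschuler & Chewi, 2024). The next lemma follows from that fact by a change of measure.

**Lemma 3.** *If $f_{\rm H}$ is $L$-smooth, then every distribution $q$ satisfies*
$$\mathbb E_q\|\nabla f_{\rm H}\|^2\le4L\,\mathrm{D_{KL}}(q,\pi)+2Ld\log2 .$$

*Proof.* See Appendix B.2.

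### 3.2 Upper Bounds

We replace quadratic growth by a condition on the tails of the posterior.

**Assumption 3 (Sub-Gaussian Posterior).** For some $\mu>0$ and $\bar\zeta\in\mathbb R^d$,
$$b:=\log\mathbb E_\pi\exp\big(\tfrac\mu2\|\zeta-\bar\zeta\|^2\big)<\infty .$$

**Remark 1.** Assumption 3 holds in each of the following cases.

- *$f_{\rm KL}$ is $\mu$-quadratically growing.* This is the hypothesis of Kim et al. (2023a, Theorem 1), with the same $\mu$. Since $p$ integrates to one, $e^b\le e^{-f^*_{\rm KL}}/Z$. Hence $D^*+b\le F^*-f_{\rm KL}^*$.
- *$f_{\rm H}$ is $L$-smooth and $2\mu$-quadratically growing.* Comparing two Gaussian integrals gives $b\le\frac d2\log(L/\mu)$. The bounded entropy assumption of Kim et al. (2023a, Theorem 3) is not needed.
- *The likelihood is bounded and the prior is $\mathcal N(0,\alpha^{-1}I)$ with $\alpha>\mu$.* This includes logistic regression, where $f_{\rm KL}$ grows at most linearly.

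**Entropy-Regularized Form.** Our main result is the following.

**Theorem 1.** *Let $P$ have type $(k,r)$, let $f_{\rm H}$ be $L$-smooth, and let Assumption 3 hold. Then $K=L/\mu>1$, and the estimator for the entropy-regularized form satisfies*
$$\mathbb E\|g_M\|^2\le\frac{56\,kL\Psi_r(K)}{M}\,(F(\lambda)-F^*)+\|\nabla F(\lambda)\|^2+\frac{kL\Psi_r(K)}{M}\,(56D^*+16b+14d).$$

*Proof Sketch.* Apply (2) with $S=L\mathbf C$. Lemma 3 bounds the first term by a multiple of $L$. Assumption 3 bounds $\mu\|\mathbf C\|_{\rm F}^2$ in terms of the KL divergence. The factor $1/K$ in (2) then turns $L^2/\mu$ into $L$. The full proof is in Appendix B.3.

**Remark 2.** By Proposition 1, the constant $A=28kL\Psi_r(K)/M$ never exceeds that of Kim et al. (2023a) by more than a universal factor. With only four moments, it is $O(\kappa LK/M)$ for mean-field families and $O(L(d+\kappa K)/M)$ for full-rank families.

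**KL-Regularized Form.** Here the regularizer is nonnegative, so Lemma 3 is unnecessary.

**Theorem 2.** *Let $P$ have type $(k,r)$, and let $f_{\rm KL}$ be $L$-smooth and $\mu$-quadratically growing. With $K=L/\mu$, the estimator for the KL-regularized form satisfies*
$$\mathbb E\|g_M\|^2\le\frac{36\,kL\Psi_r(K)}{M}\Big((F(\lambda)-F^*)+(F^*-f^*_{\rm KL})\Big)+\|\nabla F(\lambda)\|^2 .$$

*Proof.* See Appendix B.3.

### 3.3 Matching Lower Bound

This subsection concerns the entropy-regularized form. We assume in addition that $\phi'(s)\to1$ as $s\to\infty$, which is true of the identity and the softplus function.

**Theorem 3.** *Suppose that $P$ contains $\{(i,j):j\le i\le r\}$, and let $0<\mu\le L$. There is an $L$-smooth, $\mu$-strongly convex $f_{\rm H}$ for which every valid triple $(A,B,C)$ obeys*
$$A+L\,(B-1)_+\ \ge\ \frac{L\,\Psi_r(L/\mu)}{4M}.$$

*Proof Sketch.* Take a potential whose radial curvature jumps from $\mu$ to $L$ when $R_r$ reaches $\sqrt{\Psi_r(L/\mu)}$. The steep region at most doubles the expected potential. Every sample that lands there, however, has a large weight $R_r^2$ in the scale gradient. Repeating this profile at a sequence of growing scales makes both the entropy and $C$ negligible. The full proof is in Appendix B.3.

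**Remark 3 (Sharpness).** Consider the mean-field pattern with $r=1$, or a full-rank pattern with $r=d$. Apply Theorem 3 with a strong convexity constant $\mu'\in(\mu,L]$, and take the prior $\mathcal N(0,(\mu'-\mu)^{-1}I)$. Then $f_{\rm KL}$ is $\mu$-quadratically growing, so Assumption 3 holds. Also $\Psi_r(L/\mu')\ge(\mu/\mu')\Psi_r(K)$ by Proposition 1. Letting $\mu'\downarrow\mu$ shows that, with $B=1$, the worst-case optimal constant satisfies
$$\frac14\cdot\frac{L\Psi_r(K)}{M}\ \le\ A_{\rm opt}\ \le\ 28\cdot\frac{L\Psi_r(K)}{M}.$$
This holds under our hypotheses and under those of Kim et al. (2023a), however large $C$ is allowed to be.

Since $K$ enters only logarithmically for Gaussians, one might hope to drop Assumption 3. The next result determines when this is possible.

**Theorem 4.** *Let $P$ have type $(k,r)$.*

1. *If $|u_1|\le a$ almost surely, then every $L$-smooth $f_{\rm H}$ satisfies the ABC condition with $A=2L(1+kra^2)/M$ and $B=1$.*
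2. *If $u_1$ has unbounded support, then there is a convex, $2$-smooth $f_{\rm H}$ with $Z<\infty$ for which the ABC condition fails for every $(A,B,C)$.*

*Proof.* See Appendix B.3.

### 3.4 Iteration Complexity

Now let $f=f_{\rm H}$ be $L$-smooth and $\mu$-strongly convex, with $K=L/\mu$. Let $P$ be lower triangular of type $(k,r)$, and let $\phi$ be the identity. Set $h=+\infty$ unless all $\mathbf C_{ii}>0$. Then $F$ has a unique minimizer $\lambda^*=(m^*,\mathbf C^*)$.

We study the single-sample proximal SGD of Domke (2020), Domke et al. (2023) and Kim et al. (2023b):
$$\lambda_{n+1}=\operatorname{prox}_{\gamma_nh}\big(\lambda_n-\gamma_n\nabla_\lambda f(\mathcal T_{\lambda_n}(u^n))\big).$$
For any base distribution, set
$$\mathcal L=84\,kL\Psi_r(K),\qquad\sigma^2=132\,kL\Psi_r(K)\,d.\tag{4}$$
For the Gaussian base, one may instead set
$$\mathcal L=36\,kL(r+\log9K),\qquad\sigma^2=110\,krLd.\tag{5}$$

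The stepsizes follow a two-stage schedule of the kind used by Gower et al. (2019) and Stich (2019). Let $N=2\mathcal L/\mu$. First take $T_0$ steps of size $1/(\mu N)$. Then take $T_1\ge2N$ steps of sizes
$$\gamma_{T_0+j}=\frac{2}{\mu(2N+j)},\qquad 0\le j<T_1 .$$
Let $T=T_0+T_1$. Let $\bar\lambda$ be the average of the iterates $\lambda_{T_0+j+1}$ with weights proportional to $2N+j-1$.

**Theorem 5.** *With $\Delta=\mu\|\lambda_0-\lambda^*\|^2$,*
$$\mu\,\mathbb E\|\lambda_T-\lambda^*\|^2+\mathbb EF(\bar\lambda)-F^*\le\frac32\,\Delta\, e^{-T_0/N}+\frac{12\sigma^2}{\mu T_1}.$$
*In particular, for the Gaussian base, the left side can be made at most $\epsilon$ with*
$$T=O\Big(\frac{krdK}{\epsilon}+kK(r+\log K)\log\big(2+\tfrac\Delta\epsilon\big)\Big).$$

*Proof Sketch.* Apply Lemma 2 to $G_\lambda-G_{\lambda^*}$. This bounds the noise by a Bregman divergence plus a constant, which the optimality conditions control. A standard proximal SGD recursion then applies. The full proof is in Appendix B.3.

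**Remark 4 (Comparison).** In this normalization, the earlier Gaussian guarantees for the reparameterization gradient contain a term of order $c_dK^2\mu\|\mathbf C^*\|_{\rm F}^2/\epsilon$. Here $c_d=d$ for full-rank families (Domke et al., 2023; Kim et al., 2023b) and $c_d=\log d$ for mean-field families (Kim et al., 2025). Our leading terms are $d^2K/\epsilon$ and $dK/\epsilon$, respectively. Since $d/K\le\mu\|\mathbf C^*\|_{\rm F}^2\le d$ by (12) below, their order is never larger. They are smaller by factors of up to $K$ and $K\log d$.

**Remark 5 (Optimality in $K$).** Park et al. (2026) construct targets in dimension $d=\Theta(\log^2K)$ with a bounded initial gap. On these targets, any method with pointwise derivative access needs $K^{1-o(1)}$ queries to solve full-rank Gaussian VI to a fixed objective accuracy. Theorem 5 shows that ordinary proximal BBVI succeeds with $O(K\log^4K)$ gradient queries.

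## 4. Related Works

**Gradient Variance Guarantees.** Xu et al. (2019) treated quadratic targets. Domke (2019) bounded the second moment for smooth targets in terms of a parameter distance. Later work covered nonlinear conditioners (Kim et al., 2023a; Hotti et al., 2024), the sticking-the-landing estimator (Kim et al., 2024), and structured families for finite-sum targets (Ko et al., 2024).

The closest mean-field result is that of Kim et al. (2025). They also show that their analysis cannot be improved using only spectral bounds on the Hessian. That limitation concerns a method of proof. Corollary 1 avoids it by comparing gradients at two samples that differ in a single coordinate.

**Convergence Guarantees.** Domke et al. (2023) and Kim et al. (2023b) proved convergence of BBVI with the reparameterization gradient. For full-rank Gaussians with a Hessian-based estimator, Kim et al. (2026) sharpen the analysis of Diao et al. (2023). Their bound has leading term $dK/\epsilon$ and also contains a term $K^2\log(1/\epsilon)$. Our full-rank leading term has an extra factor $d$, but each step uses one gradient and no term is quadratic in $K$. Park et al. (2026) obtain accelerated rates under the further assumption that the Hessian varies slowly.

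**Weaker Noise Conditions.** Labarrière et al. (2026) and Vaidyan et al. (2026) analyze BBVI under the Blum–Gladyshev condition, which lets the variance grow with the squared parameter distance. Theorem 4 confirms that the ABC condition cannot cover all smooth convex targets.

## 5. Discussions

**Conclusions.** For mean-field and full-rank families, the optimal ABC constant has order $L\Psi_r(K)/M$. The dimension enters it only through the block size $r$. The condition number enters at a rate set by the tails of the base distribution: not at all for bounded support, logarithmically for Gaussians, and polynomially for Student-$t$.

**Limitations.** ❶ Sharpness is proved for $A$, and is not claimed for the additive constant $C$. ❷ For patterns with $k>1$, the upper and lower bounds need not match. ❸ The exponential conditioner and data subsampling are not covered. ❹ Theorem 5 requires strong convexity and the linear parameterization, and we do not claim that its dependence on $d$ or $\epsilon$ is optimal. ❺ The results are worst-case bounds, and we report no simulations.

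## Appendix A. Detailed Comparison Against Kim et al. (2023a)

**❶ The dimension.** For mean-field families, the earlier proof replaces every weight $u_i^2$ by $(\sum_ju_j^4)^{1/2}$. Kim et al. (2025) use $\max_ju_j^2$. Lemma 2 keeps each weight attached to its own coordinate.

**❷ The condition number.** The earlier proof passes from gradients to distances at the cost $L^2$, and from distances to function values at the cost $1/\mu$. Domke (2019) showed that the first step is exact for isotropic quadratics, but the two steps cannot both be tight when $K$ is large. We take this route only for the tail term in (1), whose coefficient is small.

**❸ The growth assumption.** Kim et al. define quadratic growth using the projection onto the set of minimizers. Their proof measures all distances from one fixed minimizer, and we follow that usage. Some restriction of this kind is necessary: a constant likelihood satisfies the projection version trivially, and the prior could then be the counterexample of Theorem 4.

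**❹ The additive constant.** Under their hypotheses, Remark 1 makes our additive constant $O\big(L\Psi_r(K)(F^*-f^*_{\rm KL}+d)/M\big)$. The distance between the likelihood mode and the posterior mode disappears, and a term in $d$ appears. Alternatively, Corollary 1 shows that their mean-field upper bounds remain valid with $2\kappa+5$ in place of $2\kappa\sqrt d+1$.

**❺ The lower bound.** Their Theorem 4 requires the matrix square root parameterization and $K<\sqrt{d+1}$. Theorem 3 has neither restriction.

## Appendix B. Proofs

### B.1 External Lemmas

Facts E1–E3 can be found in Boucheron et al. (2013), and E4–E5 in Beck (2017).

**E1 (Donsker–Varadhan).** For measurable $g\ge0$, we have $\mathbb E_qg\le\mathrm{D_{KL}}(q,\pi)+\log\mathbb E_\pi e^g$.

**E2 (Chebyshev's association inequality).** If $g_1,g_2$ are nonnegative and nondecreasing, and $X$ is a real random variable, then $\mathbb E[g_1(X)g_2(X)]\ge\mathbb Eg_1(X)\,\mathbb Eg_2(X)$.

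**E3 (Bennett, simplified).** Let $X_j\le y$ be independent, where $y>0$, and suppose $\sum_j\mathbb EX_j^2\le v$. Then, for $x>0$,
$$\mathbb P\Big(\sum_j(X_j-\mathbb EX_j)\ge x\Big)\le\Big(\frac{ev}{xy}\Big)^{x/y}.$$

**E4 (Smooth functions).** Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. If $f$ is $L$-smooth, then $D_f(x,y)\le\frac L2\|x-y\|^2$ and $\|\nabla f\|^2\le2L(f-f^*)$. If $f$ is also convex, then $\|\nabla f(x)-\nabla f(y)\|^2$ is at most $2LD_f(x,y)$, and at most $L\langle\nabla f(x)-\nabla f(y),x-y\rangle$.

**E5 (Proximal maps).** For a proper closed convex $h$, the map $\operatorname{prox}_{\gamma h}$ is nonexpansive. If $x^+=\operatorname{prox}_{\gamma h}(x-\gamma g)$, then, for all $y$,
$$\langle g,x^+-y\rangle+h(x^+)-h(y)\le\tfrac1{2\gamma}\big(\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2\big).$$

### B.2 Proof of Key Lemmas

#### Proof of Lemma 1

Since $\nabla f$ grows at most linearly, we may differentiate under the expectation. Thus $g_M$ is unbiased, and the identity follows from the independence of the samples.

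Write $G=G_\lambda(u)$. The derivatives of $f(\mathcal T_\lambda(u))$ with respect to $m_i$, an off-diagonal entry $\mathbf C_{ij}$, and $s_i$ are, respectively,
$$G_i,\qquad G_iu_j,\qquad\phi'(s_i)\,G_iu_i.\tag{6}$$
Since $|\phi'|\le1$, we obtain $V(\lambda)\le\mathbb E\|\nabla_\lambda f(\mathcal T_\lambda(u))\|^2\le Q(G_\lambda)$. ∎

#### Proof of Proposition 1

Write $R=R_r$. Since $\tau_r$ is nonincreasing, $K\tau_r(t)\le t^2$ implies $\Psi_r(K)\le t^2$, and $K\tau_r(t)\ge t^2$ implies $\Psi_r(K)\ge t^2$.

The product $K\tau_r(t)$ is nondecreasing in $r$ and $K$, so $\Psi_r(K)$ is too. Hence $\Psi_r(K)/K=\tau_r(\sqrt{\Psi_r(K)})$ is nonincreasing in $K$. If $\Psi_r$ is bounded, this ratio clearly tends to zero. Otherwise it tends to zero because $\tau_r(t)\to0$ by dominated convergence.

For the upper bounds, we use $R(R-t)_+\le(R^2-t^2)_+$, which gives
$$r\,\tau_r(t)\le\mathbb E(R^2-t^2)_+^2.\tag{7}$$

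*Part 1.* By E2, $\tau_r(t)\ge\mathbb E(R-t)_+^2$. Minkowski's inequality applied to $R\le t+(R-t)_+$ shows that this is at least $(\sqrt r-t)_+^2$. Taking $t=\sqrt r/2$ gives $\Psi_r(K)\ge r/4$.

If $t^2\ge r$, then (7) gives $r\tau_r(t)\le\mathbb E(R^2-r)^2=r(\kappa-1)$. Taking $t^2=\max\{r,(\kappa-1)K\}$ gives the upper bound.

*Part 2.* In this case $\tau_r(a\sqrt r)=0$.

*Part 3.* We have $x_+^2\le9e^{x/3}$ and $\mathbb Ee^{R^2/3}=3^{r/2}\le e^r$. By (7), $\tau_r(t)\le9e^{r-t^2/3}$. Therefore
$$\tau_r(t)\le1/K\qquad\text{for } t^2=3(r+\log9K).\tag{8}$$
As $t^2\ge1$, the upper bound follows.

For the lower bound, let $t^2=\Psi_1(K)$, so that $t\ge1/2$. Then
$$t^2=K\tau_1(t)\ge Kt^2\,\mathbb P(|u_1|>t+1)\ge\tfrac12Kt^2e^{-(t+2)^2/2}.$$
Hence $25t^2\ge(t+2)^2\ge2\log(K/2)$. Combine this with $\Psi_r(K)\ge\max\{r/4,\Psi_1(K)\}$.

*Part 4.* Here constants depend only on $\nu$, and $\mathbb P(|u_1|>x)\asymp x^{-\nu}$ for $x\ge1$. At $t^2=\Psi_1(K)\ge1/4$,
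$$t^2=K\tau_1(t)\ge4Kt^4\,\mathbb P(|u_1|>2t)\gtrsim Kt^{4-\nu}.$$
Thus $\Psi_1(K)\gtrsim K^{2/(\nu-2)}$, and the lower bound follows as in Part 3.

For the upper bound, let $x\ge r$, $y=2x/\nu$ and $X_j=\min(u_j^2,y)$. Then $\sum_{j\le r}\mathbb EX_j\le x$. A union bound and E3 with $v=r\kappa\le x\kappa$ give
$$\mathbb P(R^2>2x)\le r\,\mathbb P(u_1^2>y)+\Big(\frac{e\kappa\nu}{2x}\Big)^{\nu/2}\lesssim rx^{-\nu/2}.$$
For $t^2\ge2r$, inequality (7) and $\nu>4$ now yield
$$\tau_r(t)\le\frac2r\int_{t^2}^\infty s\,\mathbb P(R^2>s)\,ds\le c_\nu t^{4-\nu}.$$
Hence $\Psi_r(K)\le\max\{2r,(c_\nu K)^{2/(\nu-2)}\}$. ∎

#### Proof of Lemma 2

Fix a group $J$ of columns, of size $n\le r$. Let $I=I(J)$ be the set of rows of $P$ that meet $J$, and let $S_J$ consist of the columns of $S$ in $J$. Put $w=(\|u_J\|-t)_+^2$ and $\tau=\tau_r(t)$. Since $\|u_J\|^2\le2t^2+2w$,
$$\sum_{(i,j)\in P,\ j\in J}u_j^2G_i(u)^2\le\|u_J\|^2\|G_I(u)\|^2\le(2t^2+2w)\|G_I(u)\|^2.\tag{9}$$

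Sign symmetry and exchangeability give $\mathbb E[w\,u_Ju_J^\top]=\tau_n(t)\,\mathrm{Id}$. By E2, $\mathbb Ew\le\mathbb E[w\|u_J\|^2]/n=\tau_n(t)$. Also $\tau_n(t)\le\tau$, because $R_n\le R_r$.

Let $u'$ be obtained from $u$ by redrawing the coordinates in $J$ independently. Then $u'$ has the law of $u$ and is independent of $u_J$, hence of $w$. The hypothesis on $G$ gives
$$\|G_I(u)\|^2\le2\|G_I(u')\|^2+2\|S_J(u_J-u_J')\|^2.\tag{10}$$
Multiply by $w$ and take expectations. The cross term vanishes because $u_J'$ is centered and independent of $u_J$. Therefore
$$\begin{aligned}\mathbb E\big[w\|G_I(u)\|^2\big]&\le2\,\mathbb Ew\;\mathbb E\|G_I\|^2+2\,\mathbb E\big[w\|S_Ju_J\|^2\big]+2\,\mathbb Ew\;\|S_J\|_{\rm F}^2\\&\le2\tau\,\mathbb E\|G_I\|^2+4\tau\|S_J\|_{\rm F}^2.\end{aligned}$$
So the expectation of (9) is at most $(2t^2+4\tau)\,\mathbb E\|G_I\|^2+8\tau\|S_J\|_{\rm F}^2$.

Now sum over the groups. Each row belongs to at most $k$ of the sets $I(J)$, and $\sum_J\|S_J\|_{\rm F}^2=\|S\|_{\rm F}^2$. This proves (1).

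For (2), take $t^2=\Psi=\Psi_r(K)$, so that $\tau=\Psi/K\le\Psi$. Proposition 1 gives $1\le4\Psi$. Hence $1+2kt^2+4k\tau\le10k\Psi$.

For (3), take $I=J=\{i\}$ and multiply (10) by $u_i^2$. Since $\mathbb E[u_i^2(u_i-u_i')^2]=\kappa+1$,
$$\mathbb E\,u_i^2G_i(u)^2\le2\,\mathbb EG_i^2+2(\kappa+1)\|S_{\{i\}}\|^2 .$$
Summing over $i$ finishes the proof. ∎

#### Proof of Lemma 3

Write $f=f_{\rm H}$. By E4, for every $v\in\mathbb R^d$,
$$Z=\int e^{-f(\zeta-v)}\,d\zeta\ge e^{-L\|v\|^2/2}\int e^{-f(\zeta)+\langle\nabla f(\zeta),v\rangle}\,d\zeta .$$
That is, $\mathbb E_\pi e^{\langle\nabla f,v\rangle}\le e^{L\|v\|^2/2}$. Average this over $v\sim\mathcal N(0,(2L)^{-1}I)$. Tonelli's theorem gives
$$\mathbb E_\pi e^{\|\nabla f\|^2/(4L)}\le2^{d/2}.$$
Now apply E1 with $g=\|\nabla f\|^2/(4L)$. ∎

### B.3 Proof of Theorems

#### Proof of Theorem 1

Suppose that $\mu\ge L$. By E4, the function $\frac\mu2\|\zeta-\bar\zeta\|^2-f_{\rm H}(\zeta)$ is then bounded below by an affine function, so its exponential is not integrable. This contradicts Assumption 3. Hence $K>1$.

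Let $D=\mathrm{D_{KL}}(q_\lambda,\pi)=F(\lambda)-F^*+D^*$. By E1,
$$\tfrac\mu2\|\mathbf C\|_{\rm F}^2\le\tfrac\mu2\big(\|m-\bar\zeta\|^2+\|\mathbf C\|_{\rm F}^2\big)=\mathbb E_{q_\lambda}\tfrac\mu2\|\zeta-\bar\zeta\|^2\le D+b .$$
Lemma 2 applies to $G_\lambda$ with $S=L\mathbf C$. Using (2), Lemma 3 and $b\ge0$,
$$\begin{aligned}Q(G_\lambda)&\le\Psi_r(K)\big(10k(4LD+2Ld\log2)+8L\mu\|\mathbf C\|_{\rm F}^2\big)\\&\le kL\Psi_r(K)\,(56D+14d+16b).\end{aligned}$$
Lemma 1 gives the claim. ∎

#### Proof of Theorem 2

Smoothness and quadratic growth force $K\ge1$. Let $\delta=F(\lambda)-f_{\rm KL}^*$. Since $h\ge0$, we have $\mathbb E_{q_\lambda}f_{\rm KL}-f^*_{\rm KL}\le\delta$.

By E4, $\mathbb E\|G_\lambda\|^2\le2L\delta$. By quadratic growth, $\mu\|\mathbf C\|_{\rm F}^2\le2\delta$. Then (2) with $S=L\mathbf C$ gives
$$Q(G_\lambda)\le(20k+16)L\Psi_r(K)\,\delta .$$
Lemma 1 gives the claim. ∎

#### Proof of Theorem 3

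**Step 1: A multiscale profile.** Let $a_n=(n!)^2$ and $U=\bigcup_{n\ge2}[a_n,na_n]$. Define $\omega$ on $[0,\infty)$ by $\omega(0)=0$ and $\omega'(x)=\operatorname{Leb}(U\cap[0,x])$.

The part of $U$ below $a_n$ has measure at most $(n-1)a_{n-1}\le a_n/n$. So, for $0\le x\le n$,
$$0\le\omega'(a_nx)/a_n-(x-1)_+\le1/n .$$
Fix $t>0$ and put $c_n=a_n/t$. For every $x\ge0$,
$$\frac{\omega'(c_nx)}{c_n}\to(x-t)_+,\qquad\frac{\omega(c_nx)}{c_n^2}\to\frac12(x-t)_+^2.\tag{11}$$
The two sequences are bounded by $x$ and $x^2/2$, and the second limit follows from the first by integration.

**Step 2: The target.** Let $J=[r]$ and
$$f(\zeta)=\tfrac\mu2\|\zeta\|^2+(L-\mu)\,\omega(\|\zeta_J\|).$$
Both $\omega(x)$ and $x^2/2-\omega(x)$ are convex and nondecreasing, so their compositions with the norm are convex. Hence $\omega(\|\cdot\|)$ is convex and $1$-smooth. Thus $f$ is $\mu$-strongly convex and $L$-smooth, with minimum value $0$.

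Let $\lambda_n$ have $m=0$ and a diagonal scale matrix. Its first $r$ diagonal entries equal $c_n$, and the others equal a fixed positive value of $\phi$. Since $\phi'\to1$, for large $n$ we can write $c_n=\phi(s^{(n)})$ with $s^{(n)}\to\infty$.

**Step 3: The objective and its gradient.** Write $R=R_r$. By (11) and dominated convergence,
$$\frac{\mathbb E_{q_{\lambda_n}}f}{c_n^2}\to\eta:=\tfrac12\big(\mu r+(L-\mu)\,\mathbb E(R-t)_+^2\big).$$
The entropy is $O(\log c_n)$, so $(F(\lambda_n)-F^*)/c_n^2\to\eta$.

The variables $1,u_1,\dots,u_d$ are orthonormal. As in Domke (2020), Bessel's inequality applied to (6) gives
$$\|\mathbb E\nabla_\lambda f(\mathcal T_\lambda(u))\|^2\le\mathbb E\|G_\lambda\|^2 .$$
By E4, the right side is at most $2L\,\mathbb E_{q_\lambda}f$. Since $\nabla h(\lambda_n)$ stays bounded,
$$\limsup_n\|\nabla F(\lambda_n)\|^2/c_n^2\le2L\eta .$$

**Step 4: The variance.** Write $G=G_{\lambda_n}(u)$. By the same Bessel bound, $V(\lambda_n)$ is at least the second moment of the scale components in (6). The vector $G_J$ is a scalar multiple of $u_J$, so $u_j^2G_i^2$ is symmetric in $i,j\in J$. Therefore
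$$V(\lambda_n)\ge\phi'(s^{(n)})^2\sum_{j\le i\le r}\mathbb E\,u_j^2G_i^2\ge\tfrac12\,\phi'(s^{(n)})^2\,\mathbb E\big[R^2\|G_J\|^2\big].$$
By (11), $\|G_J\|/c_n\to\mu R+(L-\mu)(R-t)_+\ge L(R-t)_+$. Fatou's lemma yields
$$\liminf_nV(\lambda_n)/c_n^2\ge\tfrac12L^2r\,\tau_r(t).$$

**Step 5: Conclusion.** By Lemma 1, the ABC condition implies
$$V(\lambda_n)/M\le2A(F(\lambda_n)-F^*)+(B-1)_+\|\nabla F(\lambda_n)\|^2+C.$$
Divide by $c_n^2$ and let $n\to\infty$ to obtain
$$\frac{L^2r\,\tau_r(t)}{2M}\le2\eta\,\big(A+L(B-1)_+\big).$$
Choose $t^2=\Psi_r(K)$ with $K=L/\mu$. The left side then equals $L\mu r\Psi_r(K)/(2M)$. Moreover, $\mathbb E(R-t)_+^2\le r\tau_r(t)/t^2=r/K$, so $\eta\le\mu r$. Rearranging proves the theorem. ∎

#### Proof of Theorem 4

*Part 1.* Each row of $P$ has at most $kr$ entries, so $Q(G_\lambda)\le(1+kra^2)\,\mathbb E\|G_\lambda\|^2$. Lemmas 1 and 3 give the claim.

*Part 2.* With $\omega$ as above, let
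$$f(\zeta)=\sqrt{1+\|\zeta\|^2}-1+\omega(|\zeta_1|).$$
This function is convex and $2$-smooth, its minimum value is $0$, and $e^{-f}$ is integrable.

Fix any $t>0$. Since $u_1$ has unbounded support, $\rho=\mathbb E(|u_1|-t)_+^2$ is positive. Use the sequence $\lambda_n$ of the previous proof with $r=1$.

The square root contributes only $O(c_n)$ to $\mathbb E_{q_{\lambda_n}}f$. So Step 3 holds with $\eta=\rho/2$ and $L=2$. Also $|G_1|\ge\omega'(c_n|u_1|)$. Keeping only the $(1,1)$ entry in Step 4 gives
$$\liminf_nV(\lambda_n)/c_n^2\ge\tau_1(t)\ge t^2\rho .$$
As in Step 5, the ABC condition would imply $A+2(B-1)_+\ge t^2/M$. This cannot hold for every $t$. ∎

#### Proof of Theorem 5

Let $\mathcal E(\lambda)=\mathbb Ef(\mathcal T_\lambda(u))$ and $\hat g(\lambda)=\nabla_\lambda f(\mathcal T_\lambda(u))$. The map $\lambda\mapsto\mathcal T_\lambda(u)$ is linear, and $\mathbb E\|\mathcal T_\lambda(u)-\mathcal T_{\lambda'}(u)\|^2=\|\lambda-\lambda'\|^2$. Hence
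$$D_{\mathcal E}(\lambda,\lambda')=\mathbb E\,D_f(\mathcal T_\lambda(u),\mathcal T_{\lambda'}(u)),$$
and $\mathcal E$ is $\mu$-strongly convex and $L$-smooth (Domke, 2020). Write $\mathcal B(\lambda)=D_{\mathcal E}(\lambda,\lambda^*)$.

**Step 1: The optimum.** Differentiate $F(m,a\mathbf C^*)$ in $m$ and $a$ at $(m^*,1)$. This gives
$$\mathbb EG_{\lambda^*}=0,\qquad\mathbb E\langle G_{\lambda^*}(u),\mathbf C^*u\rangle=d .$$
So independent draws $\zeta,\zeta'\sim q_{\lambda^*}$ satisfy $\mathbb E\langle\nabla f(\zeta)-\nabla f(\zeta'),\zeta-\zeta'\rangle=2d$. They also satisfy $\mathbb E\|\zeta-\zeta'\|^2=2\|\mathbf C^*\|_{\rm F}^2$ and $\mathbb E\|\nabla f(\zeta)-\nabla f(\zeta')\|^2=2\,\mathbb E\|G_{\lambda^*}\|^2$. Strong convexity, smoothness and E4 now give
$$\mu\|\mathbf C^*\|_{\rm F}^2\le d\le L\|\mathbf C^*\|_{\rm F}^2,\qquad\mathbb E\|G_{\lambda^*}\|^2\le Ld.\tag{12}$$

**Step 2: The noise.** We claim that, with either (4) or (5),
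$$\mathbb E\|\hat g(\lambda)-\nabla\mathcal E(\lambda^*)\|^2\le2\mathcal L\,\mathcal B(\lambda)+\sigma^2.\tag{13}$$

Let $G=G_\lambda-G_{\lambda^*}$ and $\mathcal B=\mathcal B(\lambda)$. Add and subtract $\hat g(\lambda^*)$, evaluated at the same $u$. By (6), the left side of (13) is at most $2Q(G)+2Q(G_{\lambda^*})$.

By E4, $\mathbb E\|G\|^2\le2L\mathcal B$. Lemma 2 applies to $G$ when $S$ is the vertical stack of $\sqrt2L\mathbf C$ and $\sqrt2L\mathbf C^*$. Using (12) and $\mathcal B\ge\frac\mu2\|\mathbf C-\mathbf C^*\|_{\rm F}^2$,
$$\|S\|_{\rm F}^2\le2L^2\big(2\|\mathbf C-\mathbf C^*\|_{\rm F}^2+3\|\mathbf C^*\|_{\rm F}^2\big)\le LK(8\mathcal B+6d).$$

*General base.* Apply (2) to $G$, and also to $G_{\lambda^*}$ with the matrix $L\mathbf C^*$. With (12), this gives
$$Q(G)\le kL\Psi_r(K)(84\mathcal B+48d),\qquad Q(G_{\lambda^*})\le18kL\Psi_r(K)\,d .$$
Thus (13) holds with (4).

*Gaussian base.* Take $t^2=3(r+\log9K)\ge9.5$ in (1). By (8),
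$$Q(G)\le kL(4t^2+74)\mathcal B+48Ld\le12kLt^2\mathcal B+48Ld .$$

To bound $Q(G_{\lambda^*})$, let $\chi$ be a Lipschitz function of $u$. Gaussian integration by parts gives
$$\mathbb Eu_j^2\chi^2=\mathbb E\chi^2+2\,\mathbb E[u_j\chi\,\partial_j\chi]\le\mathbb E\chi^2+\tfrac12\mathbb Eu_j^2\chi^2+2\,\mathbb E(\partial_j\chi)^2 .$$
Rearranging gives the classical inequality $\mathbb Eu_j^2\chi^2\le2\,\mathbb E\chi^2+4\,\mathbb E(\partial_j\chi)^2$.

Almost everywhere, $G_{\lambda^*}$ has Jacobian $H\mathbf C^*$, where $H=\nabla^2f(\mathcal T_{\lambda^*}(u))$ satisfies $0\preceq H\preceq LI$. We use $H^2\preceq LH$, as in the analysis of the Hessian-based estimator by Diao et al. (2023). A second integration by parts gives
$$\mathbb E\|H\mathbf C^*\|_{\rm F}^2\le L\,\mathbb E\operatorname{tr}(\mathbf C^{*\top}H\mathbf C^*)=L\,\mathbb E\langle G_{\lambda^*}(u),\mathbf C^*u\rangle=Ld .$$
Apply the classical inequality to each entry of $P$. Each row has at most $kr$ entries, so
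$$Q(G_{\lambda^*})\le(1+2kr)Ld+4Ld\le7krLd .$$
Thus (13) holds with (5).

**Step 3: One iteration.** Put
$$e_n=\mathbb E\|\lambda_n-\lambda^*\|^2,\qquad \delta_n=\mathbb EF(\lambda_n)-F^*,\qquad \Gamma_n=\frac{(1-\gamma_n\mu)e_n-e_{n+1}}{\gamma_n}.$$
Every stepsize $\gamma=\gamma_n$ satisfies $\gamma\le1/(2\mathcal L)\le1/(2L)$.

Optimality gives $\lambda^*=\operatorname{prox}_{\gamma h}(\lambda^*-\gamma\nabla\mathcal E(\lambda^*))$. Strong convexity gives
$$\langle\nabla\mathcal E(\lambda)-\nabla\mathcal E(\lambda^*),\lambda-\lambda^*\rangle\ge\mathcal B(\lambda)+\tfrac\mu2\|\lambda-\lambda^*\|^2 .$$
By nonexpansiveness and (13),
$$e_{n+1}\le(1-\gamma\mu)e_n-2\gamma(1-\gamma\mathcal L)\,\mathbb E\mathcal B(\lambda_n)+\gamma^2\sigma^2 .$$
Therefore
$$\mathbb E\mathcal B(\lambda_n)\le\Gamma_n+\gamma\sigma^2.\tag{14}$$

Next let $\xi=\hat g(\lambda_n)-\nabla\mathcal E(\lambda_n)$ and $v=\lambda_{n+1}-\lambda_n$. Smoothness and strong convexity give
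$$\mathcal E(\lambda_{n+1})-\mathcal E(\lambda^*)\le\langle\nabla\mathcal E(\lambda_n),\lambda_{n+1}-\lambda^*\rangle+\tfrac L2\|v\|^2-\tfrac\mu2\|\lambda_n-\lambda^*\|^2 .$$
Add E5 with $g=\hat g(\lambda_n)$ and $y=\lambda^*$. The term $\langle\xi,\lambda_n-\lambda^*\rangle$ has mean zero. The terms involving $v$ are at most $-\langle\xi,v\rangle-\|v\|^2/(4\gamma)\le\gamma\|\xi\|^2$. Hence
$$\delta_{n+1}\le\tfrac12\Gamma_n+\gamma\,\mathbb E\|\xi\|^2 .$$
A variance is at most the second moment about any fixed point. So (13) and (14) give
$$\gamma\,\mathbb E\|\xi\|^2\le\mathbb E\mathcal B(\lambda_n)+\gamma\sigma^2\le\Gamma_n+2\gamma\sigma^2 .$$
Thus $\delta_{n+1}\le\frac32\Gamma_n+2\gamma\sigma^2$. Equivalently,
$$e_{n+1}+\tfrac23\gamma_n\delta_{n+1}\le(1-\gamma_n\mu)e_n+\tfrac43\gamma_n^2\sigma^2.\tag{15}$$

**Step 4: Summation.** In the first stage, (15) gives
$$e_{T_0}\le e^{-T_0/N}e_0+\frac{4\sigma^2}{3\mu^2N}.$$
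In the second stage, let $n=T_0+j$ and $x=2N+j$. Multiplying (15) by $x(x-1)$ gives
$$x(x-1)e_{n+1}+\frac{4(x-1)}{3\mu}\delta_{n+1}\le(x-1)(x-2)e_n+\frac{16\sigma^2}{3\mu^2}.$$
These inequalities telescope over $j$. The final coefficient of $e_T$ is at least $T_1^2$, and the weights $x-1$ sum to at least $T_1^2/2$. By convexity of $F$,
$$T_1^2\Big(e_T+\frac{2}{3\mu}\big(\mathbb EF(\bar\lambda)-F^*\big)\Big)\le4N^2e^{-T_0/N}e_0+\frac{16(N+T_1)\sigma^2}{3\mu^2}.$$
Multiply by $3\mu/(2T_1^2)$ and use $T_1\ge2N$ to obtain the stated inequality.

The complexity bound follows from (5) on taking
$$T_0=\big\lceil N\log(2+3\Delta/\epsilon)\big\rceil,\qquad T_1=\big\lceil\max\{2N,\ 24\sigma^2/(\mu\epsilon)\}\big\rceil .\qquad∎$$
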